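# A SHORT PROOF OF ASYMPTOTIC OPTIMALITY AND ADMISSIBILITY OF BAYES RULES IN COMPOUND COMPACT GAUSSIAN SHIFT EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

Majumdar (1996) showed that, in a Gaussian shift experiment indexed by a compact subset of a Hilbert space, the compound Bayes rule induced by any full support hyperprior is asymptotically optimal and admissible. A short, self-contained proof is given. One optimality argument covers both squared error loss and equicontinuous bounded risks. The risk functions are approximated by the expectations of finitely many bounded statistics, so posterior consistency is needed for only one statistic at a time. That much follows from Jensen's inequality, Hoeffding's lemma and the inequality of arithmetic and geometric means.

*AMS subject classifications.* Primary 62C25; secondary 62C15.

*Key words and phrases.* Compound Bayes rules, asymptotic optimality, admissibility, full support hyperprior, posterior consistency, Gaussian shift experiment.

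## 1. Introduction, notation and preliminaries.

This paper gives a new proof of the optimality and admissibility theorems of Majumdar (1996) for the compound decision problem of Robbins (1951). We first fix notation and recall the problem. We then summarize the results, relate the proof to earlier work and describe the rule to be studied.

The integral of $f$ with respect to a measure $\sigma$ is written $\sigma f$ or $\sigma(f)$. For a class $\Phi$ of functions and a signed measure $\sigma$, put $\|\sigma\|_\Phi:=\sup_{\varphi\in\Phi}|\sigma\varphi|$. The vector $\mathbf x$ with its $\alpha$th coordinate removed is $\mathbf x_{(\alpha)}$. A function of several variables is *symmetric* if permuting them leaves it unchanged.

The component problem has a compact metric parameter set $\Theta$, an action space $\mathcal A$ and a loss $L\ge0$. Its distributions $P_\theta$ on $(\mathcal X,\mathcal F)$ have positive, jointly measurable densities $p_\theta$ with respect to a probability $\mu$. The risk of a rule $t$ is $R(t,\theta):=P_\theta L(t,\theta)$. Let $\Omega$ be the set of Borel probabilities on $\Theta$, with the topology of weak convergence. For $\omega\in\Omega$, let $P_\omega$ be the mixture with density $p_\omega:=\int p_\theta\,d\omega(\theta)$, let $\tau_\omega$ be a Bayes rule versus $\omega$, and put
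$$\rho_\omega(\theta):=R(\tau_\omega,\theta),\qquad r(\omega):=\omega\rho_\omega,\qquad \mathcal R:=\{\rho_\omega:\omega\in\Omega\}.$$
As in Majumdar (1996), Bayes rules are assumed to exist, and the loss of every rule considered is jointly measurable in the data and the parameter.

In the compound problem one observes $\mathbf X\sim\mathbb P_{\boldsymbol\theta}:=P_{\theta_1}\times\cdots\times P_{\theta_n}$, where $\boldsymbol\theta\in\Theta^n$. Let $G_n$ be the empirical distribution of $\theta_1,\dots,\theta_n$. The risk and the *modified regret* of a rule $\mathbf t=(t_1,\dots,t_n)$ are
$$R_n(\mathbf t,\boldsymbol\theta):=\frac1n\sum_{\alpha=1}^n\mathbb P_{\boldsymbol\theta}L(t_\alpha,\theta_\alpha),\qquad D_n(\mathbf t,\boldsymbol\theta):=R_n(\mathbf t,\boldsymbol\theta)-r(G_n).$$
A sequence of rules is *asymptotically optimal* if $\sup_{\boldsymbol\theta}D_n\to0$, and *admissible* if each of its members is. A *hyperprior* is a Borel probability $\Lambda$ on $\Omega$. It has *full support* if it charges every nonempty open set. It induces the prior $\beta_{\Lambda,n}:=\int\omega^n\,d\Lambda(\omega)$ on $\Theta^n$ and the Bayes rule $\mathbf t_\Lambda$ of (1.2) below.

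The results concern a Gaussian shift experiment (Section 2), with $\Theta$ any norm compact subset of a separable Hilbert space and $\Lambda$ any hyperprior of full support. Under squared error loss, every estimator Bayes versus $\beta_{\Lambda,n}$ satisfies $\sup_{\boldsymbol\theta}|D_n|\to0$, and every compound Bayes estimator is admissible (Section 3). Under any loss whose risk functions are equicontinuous and uniformly bounded, $\mathbf t_\Lambda$ has both properties (Section 4). These are Theorem 3.2, Section 3.2, Theorem 4.2 and Remark 4.1 of Majumdar (1996), which follows Datta's (1991) treatment of compact exponential families.

For squared error, the original proof establishes normality of mixtures of the standard Gaussian process and then a long continuity estimate for $\omega\mapsto\tau_\omega$. For other losses it cites a reduction of Zhu (1992), based on Mashayekhi (1993). Both routes end by citing a uniform $L_1$ posterior consistency theorem of Majumdar (1993). We know of no other proof in this generality. Ignatiadis and Kankanala (2026) obtain rates, but for real normal means and hyperpriors built from the Dirichlet process. The proof below assumes none of these results. It compares the risks of Bayes rules rather than the rules themselves, which makes the continuity estimate unnecessary. Its consistency step uses no tests and no uniform law of large numbers for the log likelihood.

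Several of its ideas have earlier sources. Proposition 3.1 is a quantitative form of the Mashayekhi–Zhu reduction, and the averaging of likelihood ratios in its proof comes from Greenshtein and Ritov (2009). Han and Niles-Weed (2024) obtain related bounds of the same order through matrix permanents. For identically distributed data, Theorem 3.1 is a form of the weak consistency theorem of Schwartz (1965), and an inequality of the same kind is Theorem 3.2 of T. Zhang (2006). Bounding a product of expectations through the average distribution is a device familiar from work on mixture maximum likelihood [see C.-H. Zhang (2009)]. The point of this paper is that these devices, joined by the approximation in Theorem 2.1, suffice for the whole theorem.

For $\mathbf y\in\mathcal X^m$, define the posterior and its mean by
$$d\Lambda_{\mathbf y}(\omega):=\frac{\prod_{i=1}^m p_\omega(y_i)\,d\Lambda(\omega)}{\int\prod_{i=1}^m p_\nu(y_i)\,d\Lambda(\nu)},\qquad \hat\omega(\mathbf y):=\int\omega\,d\Lambda_{\mathbf y}(\omega).\tag{1.1}$$
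On the null set where the denominator is infinite, put $\Lambda_{\mathbf y}:=\Lambda$. The map $\hat\omega$ is symmetric. Under the prior $\beta_{\Lambda,n}$, the conditional law of $(\theta_\alpha,X_\alpha)$ given $\mathbf X_{(\alpha)}=\mathbf y$ is that of the component problem with prior $\hat\omega(\mathbf y)$. Hence, as in Datta (1991) and Majumdar (1996), a Bayes rule $\mathbf t_\Lambda$ versus $\beta_{\Lambda,n}$ is given by
$$t_{\Lambda,\alpha}(\mathbf x):=\tau_{\hat\omega(\mathbf x_{(\alpha)})}(x_\alpha).\tag{1.2}$$

## 2. The Gaussian shift experiment.

Let $H$ be a real separable Hilbert space. The experiment consists of probabilities $P_\theta$, $\theta\in H$, with densities
$$p_\theta=\exp(l_\theta-\|\theta\|^2/2)$$
with respect to $\mu:=P_0$, where $\theta\mapsto l_\theta$ is linear. From now on $\Theta$ is a norm compact subset of $H$ and $D:=\max_{\theta\in\Theta}\|\theta\|$.

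Since $p_{\theta+sh}$ integrates to one, $P_\theta e^{sl_h}=\exp(s\langle\theta,h\rangle+s^2\|h\|^2/2)$ for all real $s$. Thus
$$l_h\sim\mathcal N(\langle\theta,h\rangle,\|h\|^2)\quad\text{under }P_\theta.\tag{2.1}$$
In particular, with $d:=\|\theta-\eta\|$, the variable $\log(p_\eta/p_\theta)$ is $\mathcal N(-d^2/2,d^2)$ under $P_\theta$. Therefore
$$P_\theta\log\frac{p_\theta}{p_\eta}=\frac{d^2}2,\qquad \bigl(\mu|p_\eta-p_\theta|\bigr)^2\le P_\theta\Bigl(\frac{p_\eta}{p_\theta}-1\Bigr)^2=e^{d^2}-1.\tag{2.2}$$

The densities may be taken jointly measurable. Indeed, for an orthonormal basis $(e_j)$, the series $\sum_j\langle\theta,e_j\rangle l_{e_j}$ has independent terms under $\mu$ and converges to $l_\theta$ in $L_2(\mu)$, hence almost surely. We use its sum as the version of $l_\theta$, with value $0$ where it diverges.

The following theorem replaces an equicontinuous class of functions of the parameter by finitely many bounded statistics.

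**THEOREM 2.1.** *Let $\Phi$ be an equicontinuous, uniformly bounded class of real functions on $\Theta$, and let $\varepsilon>0$. There are bounded measurable functions $g_1,\dots,g_k$ on $\mathcal X$ such that*
$$\|\omega-\pi\|_\Phi\le2\varepsilon+\sum_{j=1}^k|P_\omega g_j-P_\pi g_j|\qquad\text{for all }\omega,\pi\in\Omega.$$

PROOF. The functions $\theta\mapsto P_\theta g$, with $g$ bounded and measurable, form a linear space. By (2.1), $P_\theta e^{il_h}=e^{-\|h\|^2/2}e^{i\langle\theta,h\rangle}$, so this space contains $\cos\langle\cdot,h\rangle$ and $\sin\langle\cdot,h\rangle$ for every $h\in H$. These span an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, it is dense in $C(\Theta)$.

By the Arzelà–Ascoli theorem, $\Phi$ is totally bounded in $C(\Theta)$. So there are $g_1,\dots,g_k$ such that each $\varphi\in\Phi$ is uniformly within $\varepsilon$ of some $\theta\mapsto P_\theta g_j$. Integrate with respect to $\omega-\pi$. $\square$

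## 3. Compound Bayes estimation under squared error loss.

Let $L(a,\theta)=\|a-\theta\|^2$ and $\Theta\subseteq\mathcal A\subseteq H$. As in Majumdar (1996), where $\tau_\omega$ is identified with the posterior mean, means of probabilities on $\Theta$ are taken to be available actions. (Remark 4.1 treats other action spaces.) Section 3.1 proves asymptotic optimality and Section 3.2 admissibility. The analysis of $\mathbf t_\Lambda$ uses the loss only through the following property:

(E) *The class $\mathcal R$ is equicontinuous, and its members take values in $[0,M]$ for some $M<\infty$.*

**LEMMA 3.1.** *The compound Bayes estimator versus any prior on $\Theta^n$ is unique up to $\mu^n$-null sets. Moreover, (E) holds with $M=4D^2$.*

PROOF. Let $v:=E(\theta_\alpha\mid\mathbf X)$ be the posterior mean under the given prior. Then
$$E(\|a-\theta_\alpha\|^2\mid\mathbf X)=\|a-v\|^2+E(\|v-\theta_\alpha\|^2\mid\mathbf X).\tag{3.1}$$
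So an estimator is Bayes exactly when each coordinate equals the posterior mean almost surely. The marginal law of $\mathbf X$ is equivalent to $\mu^n$, which gives uniqueness.

Taking $n=1$ shows that $\|\tau_\omega\|\le D$ almost everywhere. For $\|a\|\le D$, the function $L(a,\cdot)$ is at most $4D^2$ and is $4D$-Lipschitz on $\Theta$. Hence $0\le\rho_\omega\le4D^2$ and
$$|\rho_\omega(\theta)-\rho_\omega(\eta)|\le4D\|\theta-\eta\|+4D^2\mu|p_\theta-p_\eta|.$$
Equicontinuity follows from (2.2). $\square$

### 3.1. *Asymptotic optimality.*

Proposition 3.1 bounds the regret by the error of $\hat\omega$ in the seminorm $\|\cdot\|_{\mathcal R}$. Theorem 3.1 controls the error for a single bounded statistic, and Theorem 2.1 connects the two. Write $Q_\alpha$ for the law of $\mathbf X_{(\alpha)}$ under $\mathbb P_{\boldsymbol\theta}$, and $G_{n-1}$ for the empirical distribution of $\theta_1,\dots,\theta_{n-1}$.

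**PROPOSITION 3.1.** *For any loss satisfying (E), any $n\ge2$ and any $\boldsymbol\theta\in\Theta^n$,*
$$|D_n(\mathbf t_\Lambda,\boldsymbol\theta)|\le2\,Q_n\|\hat\omega-G_{n-1}\|_{\mathcal R}+\frac{2M}n+\frac{2Me^{2D^2}}{\sqrt n}.$$

PROOF. We first show that it matters little which observation is deleted. Let $f:\mathcal X^{n-1}\to[0,M]$ be symmetric and measurable. Fix $\alpha$, and for $i\ne\alpha$ put $Z_i:=(p_{\theta_\alpha}/p_{\theta_i})(X_i)$. Weighting $Q_\alpha$ by $Z_i$ changes the parameter of $X_i$ to $\theta_\alpha$. The list of parameters then becomes a permutation of $\boldsymbol\theta_{(i)}$, so $Q_\alpha(fZ_i)=Q_if$ by symmetry.

The $Z_i$ are independent with mean $1$, and their variances are at most $e^{4D^2}$ by (2.2). The Cauchy–Schwarz inequality gives
$$\Bigl|\frac1n\sum_{i=1}^nQ_if-Q_\alpha f\Bigr|=\frac1n\Bigl|Q_\alpha\Bigl(f\sum_{i\ne\alpha}(Z_i-1)\Bigr)\Bigr|\le\frac{Me^{2D^2}}{\sqrt n}.$$
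Since this holds for every $\alpha$,
$$|Q_\alpha f-Q_nf|\le2Me^{2D^2}/\sqrt n.\tag{3.2}$$

By (1.2) and independence, $R_n(\mathbf t_\Lambda,\boldsymbol\theta)=n^{-1}\sum_\alpha Q_\alpha f_\alpha$, where $f_\alpha(\mathbf y):=\rho_{\hat\omega(\mathbf y)}(\theta_\alpha)$ is symmetric. Also $n^{-1}\sum_\alpha f_\alpha=G_n\rho_{\hat\omega}$. So (3.2) yields
$$\bigl|D_n(\mathbf t_\Lambda,\boldsymbol\theta)-Q_n\bigl(G_n\rho_{\hat\omega}-r(G_n)\bigr)\bigr|\le2Me^{2D^2}/\sqrt n.$$
For any $\omega,\pi\in\Omega$ we have $\pi\rho_\pi\le\pi\rho_\omega$, and therefore
$$0\le\omega\rho_\pi-r(\omega)\le(\omega-\pi)(\rho_\pi-\rho_\omega)\le2\|\omega-\pi\|_{\mathcal R}.\tag{3.3}$$
Apply this with $\omega=G_n$ and $\pi=\hat\omega$, and note that $\|G_n-G_{n-1}\|_{\mathcal R}\le M/n$. $\square$

Full support enters through the next lemma. Put $K(G,\omega):=P_G\log(p_G/p_\omega)$.

**LEMMA 3.2.** *Let $\Lambda$ have full support and let $\delta>0$. There is $c_\delta>0$ such that every $G\in\Omega$ lies in an open set $B$ with $\Lambda(B)\ge c_\delta$ and $K(G,\omega)\le\delta^2/2$ for all $\omega\in B$.*

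PROOF. Let $W(G,\omega)^2$ be the infimum of $\int\|\theta-\eta\|^2\,d\kappa(\theta,\eta)$ over couplings $\kappa$ of $G$ and $\omega$. Since $\Theta$ is compact, $\Omega$ is compact and $W$ metrizes it [Parthasarathy (1967), Theorem II.6.4; Villani (2009), Theorem 6.9]. Convexity of $(u,v)\mapsto u\log(u/v)$ and (2.2) give
$$K(G,\omega)\le\inf_\kappa\int P_\theta\log\frac{p_\theta}{p_\eta}\,d\kappa(\theta,\eta)=\frac{W(G,\omega)^2}2.$$
Cover $\Omega$ by finitely many open $W$-balls of radius $\delta/2$. Let $c_\delta$ be the least of their $\Lambda$-masses, and let $B$ be one that contains $G$. $\square$

**THEOREM 3.1** (Consistency for one statistic). *Let $\Lambda$ have full support and let $g:\mathcal X\to[-1,1]$ be measurable. For all $\delta>0$, $n\ge1$ and $\boldsymbol\theta\in\Theta^n$, with $\hat\omega=\hat\omega(\mathbf X)$,*
$$\mathbb P_{\boldsymbol\theta}|P_{\hat\omega}g-P_{G_n}g|\le\delta+\frac{\log(2/c_\delta)}{n\delta}+\frac1{\sqrt n}.$$
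*In particular, the left side tends to $0$ uniformly in $\boldsymbol\theta$.*

PROOF. Write $G:=G_n$, so that $P_G=n^{-1}\sum_iP_{\theta_i}$, and put
$$q_\omega:=\prod_{i=1}^n\frac{p_\omega}{p_G}(X_i),\qquad T_\omega:=\sum_{i=1}^n\bigl(g(X_i)-P_\omega g\bigr).$$
The posterior $\Lambda_{\mathbf X}$ is proportional to $q_\omega\,d\Lambda(\omega)$, and $T_{\hat\omega}=\int T_\omega\,d\Lambda_{\mathbf X}(\omega)$. By Jensen's inequality,
$$\delta|T_{\hat\omega}|\le\log\int q_\omega e^{\delta|T_\omega|}\,d\Lambda-\log\int q_\omega\,d\Lambda=:U-V.\tag{3.4}$$

To bound $U$, fix $\omega$ and a sign, and put $u:=(p_\omega/p_G)e^{\pm\delta(g-P_\omega g)}$. By independence and the inequality of arithmetic and geometric means,
$$\mathbb P_{\boldsymbol\theta}\bigl(q_\omega e^{\pm\delta T_\omega}\bigr)=\prod_{i=1}^nP_{\theta_i}u\le(P_Gu)^n=\bigl(P_\omega e^{\pm\delta(g-P_\omega g)}\bigr)^n\le e^{n\delta^2/2}.$$
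The last step is Hoeffding's (1963) lemma: $Pe^{s(g-Pg)}\le e^{s^2/2}$ for any probability $P$ and real $s$ when $|g|\le1$. Add the bounds for the two signs, integrate with respect to $\Lambda$ and use Jensen's inequality. This gives
$$\mathbb P_{\boldsymbol\theta}U\le\log\mathbb P_{\boldsymbol\theta}e^U\le\log2+n\delta^2/2.\tag{3.5}$$

To bound $V$, take $B$ from Lemma 3.2. Restricting the integral to $B$ and using Jensen's inequality again,
$$V\ge\log\Lambda(B)+\frac1{\Lambda(B)}\int_B\log q_\omega\,d\Lambda.$$
For $\omega\in B$ we have $\mathbb P_{\boldsymbol\theta}\log q_\omega=-nK(G,\omega)\ge-n\delta^2/2$. Fubini's theorem applies, because $|\log z|\le2z-\log z$ gives $P_G|\log(p_\omega/p_G)|\le2+K(G,\omega)$. Thus
$$\mathbb P_{\boldsymbol\theta}V\ge\log c_\delta-n\delta^2/2.\tag{3.6}$$

Since $V\le U$, these bounds also show that $U$ and $V$ are integrable. By (3.4)–(3.6),
$$\mathbb P_{\boldsymbol\theta}|T_{\hat\omega}|\le n\delta+\delta^{-1}\log(2/c_\delta).$$
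Finally, $n(P_{\hat\omega}g-P_Gg)=T_G-T_{\hat\omega}$, and $T_G$ has mean $0$ and variance at most $n$. This proves the inequality. For the last assertion, let $n\to\infty$ and then $\delta\to0$. $\square$

**THEOREM 3.2** (Asymptotic optimality). *Let $\Lambda$ have full support. For any loss satisfying (E),*
$$\sup_{\boldsymbol\theta\in\Theta^n}|D_n(\mathbf t_\Lambda,\boldsymbol\theta)|\to0.$$
*Under squared error loss, this holds for every sequence of estimators Bayes versus $\beta_{\Lambda,n}$.*

PROOF. Let $\Phi$ and $\varepsilon$ be as in Theorem 2.1, and apply Theorem 3.1 to each $g_j$ after rescaling. This gives $\limsup_n\sup_{\boldsymbol\theta}\mathbb P_{\boldsymbol\theta}\|\hat\omega-G_n\|_\Phi\le2\varepsilon$. As $\varepsilon$ is arbitrary,
$$\sup_{\boldsymbol\theta\in\Theta^n}\mathbb P_{\boldsymbol\theta}\|\hat\omega-G_n\|_\Phi\to0.\tag{3.7}$$
Insert (3.7), with $\Phi=\mathcal R$ and sample size $n-1$, into Proposition 3.1. The last assertion follows from Lemma 3.1. $\square$

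The next two remarks recover auxiliary conclusions of Majumdar (1996). Neither is needed for the theorems.

**REMARK 3.1** ($L_1$ consistency and robustness). By (2.2), the class $\Phi=\{\theta\mapsto P_\theta(A):A\in\mathcal F\}$ is equicontinuous. For this class, (3.7) is uniform $L_1$ consistency of $p_{\hat\omega}$.

The continuity estimate for the Bayes estimator also follows. By (3.1), $P_\omega\|\tau_\omega-\tau_\pi\|^2=\omega\rho_\pi-r(\omega)$. By Jensen's inequality and (2.2), $\mu(p_\theta^2/p_\omega)\le e^{4D^2}$. Put $z:=P_\theta\|\tau_\omega-\tau_\pi\|$. The Cauchy–Schwarz inequality, (3.3) and Theorem 2.1 give
$$z^2\le e^{4D^2}\bigl(4\varepsilon+C_\varepsilon\,\mu|p_\omega-p_\pi|\bigr),\qquad C_\varepsilon:=2\sum_j\sup|g_j|.$$
Given $\gamma>0$, take $\varepsilon=\gamma^2e^{-4D^2}$ and use $z\le\gamma+z^2/(4\gamma)$. Then $z\le2\gamma+N\mu|p_\omega-p_\pi|$, with $N$ independent of $\theta$, $\omega$ and $\pi$. This yields Majumdar's Theorem 3.1, a totally bounded $\Theta$ being handled through its closure.

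**REMARK 3.2** (The equivariant envelope). A permutation equivariant rule has the form $t_\alpha(\mathbf x)=s(\mathbf x_{(\alpha)},x_\alpha)$, with $s$ symmetric in its first argument. Suppose the risks $f_\alpha(\mathbf y):=R(s(\mathbf y,\cdot),\theta_\alpha)$ are at most $M$. For squared error this is arranged, without increasing the loss, by projecting onto the closed convex hull of $\Theta$. Since $n^{-1}\sum_\alpha f_\alpha\ge r(G_n)$, (3.2) gives
$$R_n(\mathbf t,\boldsymbol\theta)\ge r(G_n)-2Me^{2D^2}/\sqrt n.$$
Thus $\mathbf t_\Lambda$ is also asymptotically optimal relative to the best equivariant rule.

### 3.2. *Admissibility.*

The argument is the classical one [Ferguson (1967), Section 2.3]. Let $\mathbf t$ be Bayes under squared error versus any prior on $\Theta^n$, and suppose $R_n(\mathbf t',\cdot)\le R_n(\mathbf t,\cdot)$. Then $\mathbf t'$ is also Bayes, so $\mathbf t'=\mathbf t$ $\mu^n$-almost everywhere by Lemma 3.1. The two risk functions therefore coincide, and $\mathbf t$ is admissible.

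## 4. Compound Bayes decisions under other losses.

Asymptotic optimality needs no further work. Bayes rules may now fail to be unique, so admissibility is deduced from continuity of the risk, as in Majumdar (1996).

**THEOREM 4.1** (Asymptotic optimality and admissibility). *Let $\Lambda$ have full support. Suppose the functions $R(t,\cdot)$, as $t$ ranges over the component rules, are equicontinuous and bounded by a constant $M$. Then $\sup_{\boldsymbol\theta}|D_n(\mathbf t_\Lambda,\boldsymbol\theta)|\to0$, and $\mathbf t_\Lambda$ is admissible for every $n$.*

PROOF. The hypothesis implies (E), so Theorem 3.2 gives the first assertion.

For any compound rule $\mathbf t$, fixing $\mathbf x_{(\alpha)}$ makes $t_\alpha$ a component rule. Integrating first over $x_\alpha$, we obtain
$$|R_n(\mathbf t,\boldsymbol\theta)-R_n(\mathbf t,\boldsymbol\eta)|\le\max_\alpha\sup_t|R(t,\theta_\alpha)-R(t,\eta_\alpha)|+M\sum_{i=1}^n\mu|p_{\theta_i}-p_{\eta_i}|.$$
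By (2.2), every compound risk function is therefore continuous.

Let $O_1,\dots,O_n$ be nonempty open subsets of $\Theta$. The set $\{\omega:\omega(O_i)>0\text{ for all }i\}$ is nonempty, and it is open by the portmanteau theorem. It thus has positive $\Lambda$-mass, so
$$\beta_{\Lambda,n}(O_1\times\cdots\times O_n)=\int\prod_{i=1}^n\omega(O_i)\,d\Lambda(\omega)>0.$$
A rule dominating $\mathbf t_\Lambda$ would, by continuity, have strictly smaller risk on some such rectangle. Its Bayes risk versus $\beta_{\Lambda,n}$ would then be smaller than that of the Bayes rule $\mathbf t_\Lambda$, which is impossible. $\square$

**REMARK 4.1** (Other action spaces for squared error). Let $\Theta\subseteq\mathcal A\subseteq H$ be arbitrary, subject to the existence of Bayes rules. An action of norm greater than $3D$ has larger loss, at every $\theta\in\Theta$, than any point of $\Theta$. Such actions may be discarded without affecting Bayes rules or admissibility. For the remaining actions, $L(a,\cdot)$ is at most $16D^2$ and is $8D$-Lipschitz. The calculation in Lemma 3.1 then verifies the hypothesis of Theorem 4.1. So $\mathbf t_\Lambda$ is asymptotically optimal and admissible even when posterior means are not available actions.

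## REFERENCES

DATTA, S. (1991). Asymptotic optimality of Bayes compound estimators in compact exponential families. *Ann. Statist.* **19** 354–365.

FERGUSON, T. S. (1967). *Mathematical Statistics: A Decision Theoretic Approach.* Academic Press, New York.

GREENSHTEIN, E. and RITOV, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. In *Optimality: The Third Erich L. Lehmann Symposium* (J. Rojo, ed.). *IMS Lecture Notes Monogr. Ser.* **57** 266–275.

HAN, Y. and NILES-WEED, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

IGNATIADIS, N. and KANKANALA, S. (2026). Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115.

MAJUMDAR, S. (1993). Posterior consistency in Gaussian shift experiments. Technical Report 247, Dept. Statistics and Applied Probability, Univ. California, Santa Barbara. [As cited in Majumdar (1996).]

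MAJUMDAR, S. (1996). Asymptotically optimal and admissible decision rules in compound compact Gaussian shift experiments. *Ann. Statist.* **24** 196–211.

MASHAYEKHI, M. (1993). On equivariance and the compound decision problem. *Ann. Statist.* **21** 736–745.

PARTHASARATHY, K. R. (1967). *Probability Measures on Metric Spaces.* Academic Press, New York.

ROBBINS, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp. Math. Statist. Probab.* 131–148. Univ. California Press, Berkeley.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

VILLANI, C. (2009). *Optimal Transport: Old and New.* Springer, Berlin.

ZHANG, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica* **19** 1297–1318.

ZHANG, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.* **34** 2180–2210.

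ZHU, J. (1992). Asymptotic behavior of compound rules in compact families. Unpublished manuscript. [As cited in Majumdar (1996).]
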